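\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage[noadjust]{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\Rlin}{R^{\mathrm{lin}}}
\newcommand{\Rall}{R^{\mathrm{all}}}
\newcommand{\Rco}{R^{\mathrm{CO}}}
\newcommand{\rcp}{r_{\mathrm{CP}}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Bx}{\mathrm{Box}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}

\begin{document}
\title{Near-Linear Hardness of Approximating the Multiple-Unicasts Sum-Rate at Growing Block Lengths}
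\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well the sum-rate of an acyclic network with $k$ independent unicast sessions can be approximated in polynomial time. Serving a single session gives a factor of $k$. We show that this is essentially optimal even when the block length grows with $k$.

For vector-linear codes of block length at most $k^{\theta}$, where $\theta<1/4$, the optimum sum-rate cannot be approximated within $k^{1-4\theta-\epsilon}$ unless $\NP\subseteq\BPP$. This holds for each fixed field and for the best field. The Unique Games Conjecture improves the factor to $k^{1-3\theta-\epsilon}$.

For non-linear codes over any alphabet, we obtain the factor $k^{1-\epsilon}$ at block length $2^{(\log k)^{1-\gamma}}$, for every $\gamma\in(0,1)$, unless $\NP$ has randomized quasi-polynomial algorithms. Under the randomized Exponential Time Hypothesis the block length can be $k^{\Omega(1/\log\log k)}$. In contrast, if the code may correlate the sources, logarithmic block length suffices for an $O(\log^2k)$-approximation. We do not settle the sum-rate at unrestricted block length.
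\end{abstract}

\section{Introduction}

In a \emph{multiple-unicasts network}, $k$ sources share a directed acyclic network, and each sends an independent message to its own destination. The \emph{sum-rate} is the total rate delivered. Giving the whole network to the session with the largest min-cut achieves a $1/k$ fraction of the optimum. The basic algorithmic question is: \emph{can an efficient algorithm do substantially better?}

Shanmugam, Asteris and Dimakis~\cite{sad} answered it positively for a relaxed problem in which the code may correlate the sources. They construct in polynomial time a vector-linear code whose joint source entropy rate is within $O(\log^2k)$ of the Generalized Network Sharing (GNS) cut~\cite{kamath}. For independent sources they show that a poorly chosen field can lose a factor $k^{1-\epsilon}$. That is a separation between fields. It does not obstruct an algorithm that chooses the field, or one that competes only with codes over the same field.

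Hardness results for independent sources depend on the \emph{block length} $p$, the number of symbols carried by a link. Scalar-linear solvability ($p=1$) is NP-hard~\cite{lehman}. Langberg and Sprintson~\cite{langberg} rule out constant factors for linear codes of constant block length under a variant of the Unique Games Conjecture; see also~\cite{yao}. Chawin and Haviv~\cite{chawin} prove NP-hardness of every constant factor for scalar-linear index coding. For unrestricted codes, an exact index coding threshold was recently shown to be undecidable~\cite{undec}, a statement that carries no approximation gap.

At $p=1$, a factor $k^{1-\epsilon}$ follows directly from the hardness of the clique problem~\cite{hastad}, since sessions that share one symbol must know each other's messages. One may suspect that this is an artifact of integrality. For routing it is: edge-disjoint paths are hard to approximate within a polynomial factor~\cite{edp}, but once a link carries logarithmically many packets, randomized rounding achieves a constant factor~\cite{rt}. We show that coding behaves differently.

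\vspace{\baselineskip}
\noindent\textbf{Our Contributions:}
\begin{enumerate}
\item We tensorize the two-session GNS bound over a family of networks built from graph products. The resulting converse holds for all codes. It covers the sessions of non-negligible rate by a limited number of sets, each of which a scalar code can serve (Theorem~\ref{thm:general}). For vector-linear codes we obtain a stronger covering that holds over all fields at once (Theorem~\ref{thm:linear}).

\item Unless $\NP\subseteq\BPP$, the vector-linear sum-rate at block length $k^{\theta}$, $\theta<1/4$, cannot be approximated within $k^{1-4\theta-\epsilon}$, over any fixed field or over the best field (Corollary~\ref{cor:lin}). In particular, for each $\epsilon>0$ the factor $k^{1-\epsilon}$ is hard at a block length that is a positive power of $k$.

\item We prove a hardness result for non-linear codes of \emph{arbitrary} block length. It is hard to distinguish networks in which $k^{1-\epsilon}$ sessions can have rate $1$ from networks in which at most $k^{\epsilon}$ sessions can have rate $1/P$. Here $P=2^{(\log k)^{1-\gamma}}$ if $\NP$ has no randomized quasi-polynomial algorithms, and $P=k^{\Omega(1/\log\log k)}$ under the randomized Exponential Time Hypothesis (Theorem~\ref{thm:hardall}). It follows that the non-linear sum-rate at block length $P$ is hard to approximate within $k^{1-2\epsilon}$.

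\item We deduce that independence has a computational price. For linear codes on the same networks and at the same block length, the correlated problem has an $O(\log^2k)$-approximation, while the independent problem has no $k^{1-\epsilon}$-approximation unless $\NP\subseteq\BPP$ (Section~\ref{sec:price}).
\end{enumerate}
Our results stop short of hardness for the sum-rate at unrestricted block length. A long code could obtain a large sum-rate by giving a very small rate to very many sessions, and our converse does not exclude this (Remark~\ref{rem:limit}).

Several ingredients come from earlier work. Our networks are the usual embedding of index coding~\cite{baryossef} in network coding~\cite{rouayheb,sad}, applied to a randomized graph product~\cite{berman,feige}. Graph products were used for index coding converses in~\cite{bkl,ak,sad}. The covering argument adapts the halving protocols of communication complexity~\cite{yannakakis,lovaszsaks}. Counting linear codes through zero patterns of polynomials follows~\cite{rbg,nelson}. The point that makes this count effective here is that a code for our networks is summarized by far fewer than $k$ subspaces.

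\section{Definitions}

Logarithms are to base $2$, and $[k]=\{1,\dots,k\}$.

\begin{definition}
\emph{\textbf{(MU Network)}} A multiple-unicasts network $\G$ is a directed acyclic graph with $m$ unit-capacity links, sources $s_1,\dots,s_k$ and destinations $t_1,\dots,t_k$. As in~\cite{sad}, information enters $s_i$ through $\mathrm{mincut}(s_i,t_i)$ \emph{source links}, which have no tail. $\hfill\lozenge$
\end{definition}

\begin{definition}\label{def:code}
\emph{\textbf{(Network Code)}} A code of \emph{block length} $p$ over a finite alphabet $\Sigma$, $|\Sigma|\ge2$, has the following parts.
\begin{enumerate}
\item The messages $X_1,\dots,X_k$ are independent. Message $X_i$ is uniform on $\Sigma^{d_i}$ for an integer $d_i\ge0$, and is written on the source links of $s_i$.
\item Every link carries a word in $\Sigma^p$. On a non-source link, this word is a function of the words entering its tail.
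\item Each $t_i$ recovers $X_i$ from its incoming words with error probability at most $1/10$.
\end{enumerate}
Session $i$ has \emph{rate} $R_i=d_i/p$ and is \emph{active} if $d_i\ge1$. The code is \emph{vector-linear} if $\Sigma$ is a field, all maps are linear, and decoding is exact. It is \emph{scalar-linear} if in addition $p=1$. $\hfill\lozenge$
\end{definition}

We write $\Rall_P(\G)$ for the largest sum-rate $\sum_iR_i$ of a code of block length at most $P$ over any alphabet. We write $\Rlin_P(\G;\F)$ for the same quantity for vector-linear codes over $\F$, and $\Rlin_P(\G)$ for its maximum over $\F$. For $P\ge1$, each lies between $\max_i\mathrm{mincut}(s_i,t_i)$ and $k$ times that number.

\begin{definition}[\cite{sad}]
\emph{\textbf{(Relaxed-Correlated Code)}} In a vector-linear code with correlated sources, the source links carry arbitrary linear functions of one uniform vector. Each $t_i$ must recover the words on the source links of $s_i$. The rate is the rank of all these functions together, divided by $p$. Its supremum over all fields and block lengths is $\Rco(\G)$. $\hfill\lozenge$
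\end{definition}

\section{Bounds on the Rates of Labelled Networks}

\subsection{From Graphs to Multiple-Unicasts Networks}\label{sec:network}

Let $H$ be a simple undirected graph on a set $V$ of $n\ge2$ vertices, with independence number $\alpha(H)$. Let $t\ge1$. We give each session $i\in[k]$ a \emph{label} $u^i\in V^t$, and call the $t$ coordinates \emph{levels}. Labels may repeat. Sessions $i$ and $j$ \emph{conflict} if $u^i_\ell$ and $u^j_\ell$ are adjacent in $H$ for some level $\ell$. No session conflicts with itself. The \emph{density} of $T\subseteq V^t$ is $|T|/n^t$.

The \emph{labelled network} $\G$ has nodes $s_i,t_i$ for $i\in[k]$, and two further nodes $a,b$. Apart from source links, its links are:
\begin{enumerate}
\item the \emph{bottleneck} $(a,b)$;
\item $(s_i,a)$ and $(b,t_i)$, for every $i$;
\item $(s_j,t_i)$, whenever $j\ne i$ and $i,j$ do not conflict.
\end{enumerate}
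The only path from $s_i$ to $t_i$ uses the bottleneck, so every rate is at most $1$. The network has $O(k^2)$ links.

Let $\omega(\G)$ be the largest size of a set $S$ of sessions with no conflicts. Node $a$ can send $\sum_{i\in S}X_i$, and each $t_i$ with $i\in S$ can subtract the other terms. Hence
\begin{equation}\label{eq:xor}
\Rlin_1(\G;\F)\ \ge\ \omega(\G)\qquad\text{for every field }\F .
\end{equation}

\subsection{Tensorizing the Two-Session GNS Bound}

If $i$ and $j$ conflict, the bottleneck is a GNS cut for this pair, which bounds $R_i+R_j$ by $1$ in the capacity region. So the sessions of rate above $1/2$ have no conflicts. We apply this observation one level at a time.

A \emph{partial label} is a map $\phi$ from a set $\dom\phi\subseteq[t]$ to $V$. Its size is $|\phi|=|\dom\phi|$. For $\ell\notin\dom\phi$, we write $\phi+(\ell,x)$ for the extension that takes the value $x$ at level $\ell$. The restriction of $u\in V^t$ to $J\subseteq[t]$ is $u|_J$.

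\begin{definition}
A non-negative function $\mu$ on partial labels is \emph{halving} if
\begin{equation}\label{eq:halving}
\mu\bigl(\phi+(\ell,x)\bigr)+\mu\bigl(\phi+(\ell,y)\bigr)\ \le\ \mu(\phi)
\end{equation}
whenever $\ell\notin\dom\phi$ and $xy$ is an edge of $H$. For an integer $L\ge0$, a label $u$ is \emph{$L$-heavy} if $\mu(u|_J)>2^{-L-1}\mu(\emptyset)$ for all $J\subseteq[t]$. $\hfill\lozenge$
\end{definition}

\begin{lemma}\label{lem:boxes}
Let $\mu$ be halving. To each partial label $\phi$ one can assign a set $\Bx(\phi)=I_1\times\dots\times I_t$, where every $I_\ell$ is independent in $H$ and $I_\ell=\{\phi(\ell)\}$ for $\ell\in\dom\phi$, such that every $L$-heavy label lies in $\Bx(\phi)$ for some $\phi$ with $|\phi|\le L$.
\end{lemma}
\begin{IEEEproof}
For $\ell\notin\dom\phi$ put
\[
I_\ell=\bigl\{x\in V:\ \mu(\phi+(\ell,x))>\mu(\phi)/2\bigr\}.
\]
This set is independent by~\eqref{eq:halving}. Given an $L$-heavy label $u$, start from $\phi=\emptyset$. As long as some $\ell\notin\dom\phi$ satisfies $\mu(\phi+(\ell,u_\ell))\le\mu(\phi)/2$, add $(\ell,u_\ell)$ to $\phi$. After $j$ steps, $\phi$ is a restriction of $u$ with $\mu(\phi)\le2^{-j}\mu(\emptyset)$. Hence there are at most $L$ steps. When the process stops, $u\in\Bx(\phi)$.
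\end{IEEEproof}

Every code defines a halving function. Its value at $\phi$ is the information that the bottleneck carries about the sessions whose labels extend $\phi$, when the sessions that conflict with $\phi$ act as noise. This gives our first bound.

\begin{theorem}\label{thm:general}
Let $\G$ be a labelled network and $P\ge1$. In any code for $\G$, over any alphabet and of any block length, the number of sessions of rate at least $1/P$ is at most
\[
(nt+1)^{\log(3P)}\cdot\omega(\G).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix, Section~\ref{app:general}.
\end{IEEEproof}

The loss in Theorem~\ref{thm:general} is quasi-polynomial when $P$ is polynomial in $n$. For vector-linear codes we can avoid it. The union of all the boxes is a sparse set, and linear algebra limits the number of sets that need to be considered.

\begin{theorem}\label{thm:linear}
Suppose $\alpha(H)\le\eta n$, where $\eta\le1$, and let $P$ be an integer with $1\le P\le2^t$. There is a family $\Fam$ of subsets of $V^t$, depending only on $H$, $t$ and $P$, such that:
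\begin{enumerate}
\item every member of $\Fam$ has density at most $2^t\eta^{\,t-\log P}$;
\item $\log|\Fam|\le55\,t^3P^2\,n\log n$;
\item for every $k$, every choice of labels, and every vector-linear code of block length at most $P$ over any field, some member of $\Fam$ contains the labels of all active sessions.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix, Section~\ref{app:linear}.
\end{IEEEproof}

The family does not depend on the labels. We may therefore choose the labels at random and take a union bound over $\Fam$.

\section{Hardness of Approximating the Sum-Rate}

Our reductions start from the independent set problem with a large gap.

\begin{definition}
A constant $\lambda>1$ is \emph{admissible} if, for every constant $\eta\in(0,2^{-\lambda})$, it is NP-hard to distinguish $n$-vertex graphs with $\alpha(H)\ge2^{-\lambda}n$ from those with $\alpha(H)\le\eta n$. $\hfill\lozenge$
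\end{definition}

By the 2-to-2 Games Theorem~\cite{kms1,dkkms,kms2}, for every small $\eta>0$ it is NP-hard to distinguish $\alpha(H)\ge(1-1/\sqrt2-\eta)n$ from $\alpha(H)\le\eta n$. Thus every $\lambda>\log(2+\sqrt2)\approx1.772$ is admissible, and in particular $\lambda=2$ is. Under the Unique Games Conjecture, Khot and Regev~\cite{khotregev} replace $1-1/\sqrt2$ by $1/2$, so every $\lambda>1$ is then admissible. A proof of that conjecture has recently been announced~\cite{openai}; we state it as a hypothesis where we use it.

\subsection{Vector-Linear Codes}

\begin{theorem}\label{thm:hardlin}
Let $\lambda$ be admissible, and let $\theta\ge0$ and $\epsilon>0$ be constants with $(\lambda+2)\theta+2\epsilon<1$. Unless $\NP\subseteq\BPP$, no randomized polynomial-time algorithm distinguishes the following two cases for a labelled network $\G$ with $k$ sessions.
\begin{itemize}
\item \emph{Yes:} $\Rlin_1(\G;\F)\ge k^{1-\lambda\theta-\epsilon}$ for every field $\F$.
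\item \emph{No:} $\Rlin_{k^\theta}(\G;\F)\le k^{2\theta+\epsilon}$ for every field $\F$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
We take slightly more than $\theta\log k$ levels and draw the labels at random. A code of block length $k^\theta$ can afford a halving on at most $\theta\log k$ levels. On the other levels it is confined to independent sets of $H$. See Appendix, Section~\ref{app:hardlin} for the complete proof.
\end{IEEEproof}

\begin{corollary}\label{cor:lin}
Let $\theta\ge0$ and $\epsilon>0$ satisfy $4\theta+\epsilon<1$. Unless $\NP\subseteq\BPP$, neither $\Rlin_{k^\theta}(\G)$ nor $\Rlin_{k^\theta}(\G;\F)$, for any fixed field $\F$, can be approximated in randomized polynomial time within a factor $k^{1-4\theta-\epsilon}$. Under the Unique Games Conjecture, the same holds with $3\theta$ in place of $4\theta$ throughout.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:hardlin} with $\epsilon/4$ in place of $\epsilon$. Take $\lambda=2$ for the first claim and $\lambda=1+\epsilon/4$ for the second.
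\end{IEEEproof}

\begin{remark}
The good code in Theorem~\ref{thm:hardlin} is scalar and works over $\F_2$. An algorithm that tries to compete with it gains nothing from choosing a field that depends on the network, however large that field is.
\end{remark}

\subsection{Non-Linear Codes}

The randomized Exponential Time Hypothesis~\cite{eth} states that, for some $\delta>0$, 3-SAT on $N$ variables has no bounded-error randomized algorithm with running time $O(2^{\delta N})$.

\begin{theorem}\label{thm:hardall}
Fix $\epsilon\in(0,1/2)$. Choose $P=P(k)$ and a hypothesis in one of three ways:
\begin{enumerate}
\item[(a)] $P\ge1$ is any constant, and $\NP\not\subseteq\BPP$;
\item[(b)] $P=2^{(\log k)^{1-\gamma}}$ for any constant $\gamma\in(0,1)$, and SAT has no randomized quasi-polynomial algorithm;
\item[(c)] $P=k^{c/\log\log k}$ for a suitable $c=c(\epsilon)>0$, and the randomized Exponential Time Hypothesis holds.
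\end{enumerate}
Then no randomized polynomial-time algorithm distinguishes the following two cases for a labelled network with $k$ sessions.
\begin{itemize}
\item \emph{Yes:} over every field, a scalar-linear code gives rate $1$ to at least $k^{1-\epsilon}$ sessions.
\item \emph{No:} every code, over any alphabet and of any block length, gives rate at least $1/P$ to at most $k^{\epsilon}$ sessions.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix, Section~\ref{app:hardall}.
\end{IEEEproof}

At block length at most $P$, every active session of a labelled network has rate between $1/P$ and $1$. Applying the theorem with $\epsilon/3$ gives the following.

\begin{corollary}\label{cor:all}
Fix $\epsilon\in(0,1)$. In each of the settings (a)--(c), $\Rall_P(\G)$ cannot be approximated in randomized polynomial time within a factor $k^{1-\epsilon}$.
\end{corollary}

\begin{remark}\label{rem:limit}
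The function $\mu(\phi)=2^{-|\phi|}$ is halving for every graph $H$. It corresponds to giving all sessions rate $2^{-t}$. The resulting sum, $k2^{-t}$, exceeds the value of about $k2^{-\lambda t}$ that we guarantee in the Yes case. Inequality~\eqref{eq:halving} alone therefore cannot extend our reduction to unrestricted block length.
\end{remark}

\section{The Computational Price of Independence}\label{sec:price}

The restriction on block length is not by itself a cause of hardness. The algorithm of~\cite{sad} for correlated sources needs only logarithmic block length, by standard randomized rounding~\cite{rt}.

\begin{proposition}\label{prop:corr}
Given an MU network with $m$ links and $k\ge2$ sessions, and an integer $p\ge\max\{6,\log(2m)\}$, one can construct in expected time polynomial in $m$ and $p$ a relaxed-correlated code of block length $p$, valid over every field, whose rate is at least $\Rco(\G)/O(\log^2k)$.
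\end{proposition}
\begin{IEEEproof}
See Appendix, Section~\ref{app:corr}.
\end{IEEEproof}

Fix $\epsilon\in(0,1)$, and consider vector-linear codes of block length at most $k^{\epsilon/8}$ on labelled networks. These networks have $m=O(k^2)$, so Proposition~\ref{prop:corr} applies for large $k$. With correlated sources, the optimum rate can thus be approximated within $O(\log^2k)$. With independent sources, Corollary~\ref{cor:lin} shows that it cannot be approximated within $k^{1-\epsilon}$ unless $\NP\subseteq\BPP$.

\section{Conclusions}

Under standard complexity assumptions, serving one session is essentially the best efficient approximation to the multiple-unicasts sum-rate over a wide range of block lengths. For vector-linear codes this range reaches a small power of $k$, and the hardness factor remains polynomial at block length $k^\theta$ for every $\theta<1/4$. For non-linear codes the range reaches $k^{\Omega(1/\log\log k)}$. In this range the polylogarithmic approximation for correlated sources has no counterpart for independent sources. The case of unrestricted block length is not covered by our proof.

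\appendix

\subsection{Halving Functions from Rank Functions}\label{app:rank}

We use one calculation for two kinds of objects. The first is sets of sessions, with $\vee$ denoting union and $h$ a monotone submodular function. The second is subspaces of a vector space, with $\vee$ denoting sum and $h$ the dimension. In both cases
\[
h(A\mid W)=h(A\vee W)-h(W)
\]
is non-negative, non-decreasing in $A$, and non-increasing in $W$.

Suppose an object $A_{\ell,x}$ is given for each level $\ell$ and each $x\in V$. Define
\begin{align*}
W_{\ell,x}&=\bigvee_{y:\ xy\in E(H)}A_{\ell,y},\\
A(\phi)&=\bigcap_{\ell\in\dom\phi}A_{\ell,\phi(\ell)},\qquad
W(\phi)=\bigvee_{\ell\in\dom\phi}W_{\ell,\phi(\ell)} .
\end{align*}
An empty intersection is the whole set or space. An empty join is the empty set or the zero subspace.

\begin{lemma}\label{lem:rank}
The function $\mu(\phi)=h\bigl(A(\phi)\mid W(\phi)\bigr)$ is halving.
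\end{lemma}
\begin{IEEEproof}
Let $\ell\notin\dom\phi$ and let $xy$ be an edge. Write $W=W(\phi)$, $A_x=A(\phi)\cap A_{\ell,x}$ and $A_y=A(\phi)\cap A_{\ell,y}$. Since $A_y\subseteq W_{\ell,x}$,
\begin{align*}
\mu(\phi+(\ell,x))&\le h(A_x\mid W\vee A_y),\\
\mu(\phi+(\ell,y))&\le h(A_y\mid W).
\end{align*}
The right-hand sides add up to $h(A_x\vee A_y\mid W)$. This is at most $h(A(\phi)\mid W)=\mu(\phi)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Fix a code of block length $p$ over $\Sigma$. Let $Y$ be the word on the bottleneck; it is a function of the messages. We write $\mathsf{H}$ for entropy and $\mathsf{I}$ for mutual information. For $T\subseteq[k]$ put
\[
h(T)=\mathsf{H}\bigl(Y\mid X_{[k]\setminus T}\bigr).
\]
Then $h(\emptyset)=0$ and $h([k])\le p\log|\Sigma|$. For $i\notin T$, independence of the messages gives
\begin{equation}\label{eq:marginal}
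h(\{i\}\mid T)=\mathsf{I}\bigl(X_i;\,Y,X_{[k]\setminus(T\cup\{i\})}\bigr).
\end{equation}
This is non-negative and non-increasing in $T$. Hence $h$ is monotone and submodular. Put $A_{\ell,x}=\{i:u^i_\ell=x\}$, and let $\mu$ be the halving function of Lemma~\ref{lem:rank}. We have $\mu(\emptyset)\le p\log|\Sigma|$.

Let session $i$ have rate at least $1/P$, and let $C_i$ be the set of sessions that conflict with it. Everything received by $t_i$ is a function of $Y$ and of the messages outside $C_i\cup\{i\}$. The binary entropy of $1/10$ is less than $1/2$, and $d_i\log|\Sigma|\ge1$. By~\eqref{eq:marginal} and Fano's inequality,
\begin{align*}
h(\{i\}\mid C_i)&\ \ge\ \tfrac{9}{10}\,d_i\log|\Sigma|-\tfrac12\\
&\ \ge\ \tfrac13\,d_i\log|\Sigma|\ \ge\ \frac{p\log|\Sigma|}{3P}.
\end{align*}
For every $J\subseteq[t]$ we have $i\in A(u^i|_J)$ and $W(u^i|_J)\subseteq C_i$. Therefore $\mu(u^i|_J)\ge h(\{i\}\mid C_i)$. With $L=\lfloor\log(3P)\rfloor$ we have $2^{-L-1}<1/(3P)$, so $u^i$ is $L$-heavy.

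There are at most $(nt+1)^L$ partial labels of size at most $L$. By Lemma~\ref{lem:boxes}, their boxes cover the labels of all sessions of rate at least $1/P$. A box is a product of independent sets, so the sessions with labels in one box have no conflicts. Each box therefore accounts for at most $\omega(\G)$ sessions. $\hfill\blacksquare$

\subsection{Counting Zero Patterns over All Fields}

Let $f_1,\dots,f_N$ be polynomials with integer coefficients in $v$ variables. Call $S\subseteq[N]$ a \emph{pattern} if there are a field $K$ and a point $z\in K^v$ with $S=\{j:f_j(z)\ne0\}$. The next lemma is a form of the bound of R\'onyai, Babai and Ganapathy~\cite{rbg}, extended to all fields at once as in Nelson~\cite{nelson}. We include a proof.

\begin{lemma}\label{lem:patterns}
Suppose each $f_j$ has degree at most $d$, and the absolute values of its coefficients sum to at most $B$, where $B\ge1$. Then there are at most $(Nd+1)^v(1+N\log B)$ patterns.
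\end{lemma}
\begin{IEEEproof}
List the patterns as $S_1,\dots,S_r$ in order of non-increasing size, and put $g_i=\prod_{j\in S_i}f_j$. If $i'<i$, then $S_{i'}\not\subseteq S_i$. So at a point that realizes $S_i$, all of $g_1,\dots,g_{i-1}$ vanish and $g_i$ does not. Hence $g_i$ is not an integer combination of $g_1,\dots,g_{i-1}$.

Regard each $g_i$ as its coefficient vector in $\mathbb{Z}^\Delta$, where $\Delta=(Nd+1)^v$. Its Euclidean length is at most $B^N$. Let $\Lambda_i$ be the lattice generated by $g_1,\dots,g_i$, so that
\[
\{0\}=\Lambda_0\subsetneq\Lambda_1\subsetneq\dots\subsetneq\Lambda_r .
\]
Consider the covolume of each lattice in its own real span, with value $1$ for $\Lambda_0$. It is always at least $1$, because its square is a positive integer.

A step that increases the rank multiplies the covolume by at most $B^N$, and there are at most $\Delta$ such steps. Every other step divides the covolume by an index of at least $2$. Thus $r\le\Delta+\Delta N\log B$.
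\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

A \emph{system} consists of a field $\F$ and subspaces $A_{\ell,x}\subseteq\F^P$, for $\ell\in[t]$ and $x\in V$. Lemma~\ref{lem:rank} attaches to it a halving function $\mu$ with $\mu(\emptyset)=P$. The \emph{support} of the system is
\[
\{u\in V^t:\ \mu(u)\ge1\}=\{u\in V^t:\ A(u)\not\subseteq W(u)\}.
\]
Let $\Fam$ be the family of supports of all systems over all fields.

\textit{Part 1: supports are sparse.}
Let $u$ lie in the support of a system. For every $J\subseteq[t]$ we have $A(u|_J)\supseteq A(u)$ and $W(u|_J)\subseteq W(u)$, so $\mu(u|_J)\ge1$. Thus $u$ is $L$-heavy for $L=\lfloor\log P\rfloor$. By Lemma~\ref{lem:boxes}, the support is covered by the boxes with $|\phi|\le L$.

For a fixed domain $J$ there are $n^{|J|}$ such boxes, each of size at most $(\eta n)^{t-|J|}$. The density of the support is therefore at most
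\[
\sum_{J\subseteq[t],\ |J|\le L}\eta^{\,t-|J|}\ \le\ 2^t\eta^{\,t-\log P}.
\]

\textit{Part 2: there are few supports.}
Given a system, choose $P\times P$ matrices with $\ker E_{\ell,x}=A_{\ell,x}$ and $\im F_{\ell,x}=W_{\ell,x}$. Put $q=tP$. For $u\in V^t$, let $E_u$ be the $q\times P$ matrix obtained by stacking the $E_{\ell,u_\ell}$. Let $F_u$ be the $P\times q$ matrix obtained by placing the $F_{\ell,u_\ell}$ side by side. Then $A(u)=\ker E_u$ and $W(u)=\im F_u$. Their intersection has dimension $\rank F_u-\rank(E_uF_u)$, so
\[
\mu(u)=P-\rank E_u-\rank F_u+\rank(E_uF_u).
\]
The support is thus determined by the ranks of $3n^t$ matrices. Pad each of them with zeros to size $q\times q$.

Let $Z$ and $Z'$ be $q\times q$ matrices of distinct indeterminates. For a $q\times q$ matrix $M$ over $\F$, the $j$th leading principal minor of $ZMZ'$ is non-zero in the field $\F(Z,Z')$ exactly when $j\le\rank M$. Indeed, larger minors vanish, and $Z,Z'$ can be specialized so that $ZMZ'$ has an identity block of size $\rank M$ in its upper left corner.

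Now regard the entries of all $E_{\ell,x}$, $F_{\ell,x}$, $Z$ and $Z'$ as variables. Their number is
\[
v=2tnP^2+2q^2\le4t^2nP^2 .
\]
Consider the leading principal minors of $ZMZ'$, for $M\in\{E_u,F_u,E_uF_u\}$ and $u\in V^t$. These are $N=3qn^t$ integer polynomials, each of degree at most $d=4q$. The absolute values of the coefficients sum to at most $q^3$ for an entry of $ZMZ'$, and hence to at most $q!\,q^{3q}\le B:=q^{4q}$ for a minor.

Every system realizes a pattern of these polynomials over $\F(Z,Z')$, and that pattern determines its support. By Lemma~\ref{lem:patterns},
\[
|\Fam|\le(Nd+1)^v(1+N\log B)\le(13q^3n^t)^{v+1}.
\]
Since $q\le t2^t\le4^t$ and $n\ge2$, we have $13q^3n^t\le n^{11t}$. Also $v+1\le5t^2nP^2$. Therefore $\log|\Fam|\le55\,t^3P^2n\log n$.

\textit{Part 3: every code lies in a support.}
Fix labels and a vector-linear code over $\F$ of block length $p\le P$. View $\F^p$ as a subspace of $\F^P$. The bottleneck carries $Y=\sum_iG_iX_i$ for linear maps $G_i:\F^{d_i}\to\F^P$. Define a system by
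\[
A_{\ell,x}=\sum_{i:\ u^i_\ell=x}\im G_i .
\]
Let $i$ be active, and let $C_i$ be the set of sessions that conflict with it. Then
\[
\im G_i\subseteq A(u^i)\qquad\text{and}\qquad W(u^i)=\sum_{j\in C_i}\im G_j .
\]

Suppose that $\im G_i\subseteq W(u^i)$. Choose $X_i\ne0$, set the messages outside $C_i\cup\{i\}$ to zero, and choose the messages in $C_i$ so that $Y=0$. Then $t_i$ receives only zeros, as it does when all messages are zero. This contradicts exact decoding. Hence $A(u^i)\not\subseteq W(u^i)$, and $u^i$ lies in the support of the system. $\hfill\blacksquare$

\subsection{Proof of Theorem~\ref{thm:hardlin}}\label{app:hardlin}

Both reductions use the following estimates. Labels are counted with multiplicity.

\begin{lemma}\label{lem:sample}
Let $u^1,\dots,u^k$ be independent and uniform in $V^t$.
\begin{enumerate}
\item Let $\Fam$ be a fixed non-empty family of sets of density at most $1/k$. With probability at least $9/10$, every member of $\Fam$ contains at most $\log|\Fam|+5$ labels.
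\item Let $T$ be a fixed set of density $\tau\ge40/k$. With probability at least $9/10$, it contains at least $\tau k/2$ labels.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A set of density at most $1/k$ contains $z$ or more labels with probability at most $\binom kzk^{-z}\le1/z!\le2^{1-z}$. Take $z=\lceil\log|\Fam|\rceil+5$ and apply the union bound. For the second part, Chebyshev's inequality bounds the failure probability by $4/(\tau k)$.
\end{IEEEproof}

Define the constants
\[
\delta=\frac{\epsilon}{2\lambda},\qquad\eta=2^{-(\theta+\delta+2)/\delta}.
\]
Let $H$ be an $n$-vertex graph with either $\alpha(H)\ge2^{-\lambda}n$ or $\alpha(H)\le\eta n$. We may assume that $n$ is large. Put
\[
k=n^{\lceil2/\epsilon\rceil},\qquad t=\lceil(\theta+\delta)\log k\rceil,\qquad P=\lfloor k^\theta\rfloor .
\]
Draw $k$ independent uniform labels and form the labelled network $\G$. This takes time polynomial in $n$.

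\textit{Yes case.}
Let $I$ be an independent set of size at least $2^{-\lambda}n$. The set $I^t$ has density at least
\[
2^{-\lambda t}\ \ge\ 2^{-\lambda}k^{-\lambda\theta-\epsilon/2}.
\]
Sessions with labels in $I^t$ have no conflicts. By Lemma~\ref{lem:sample}, for large $n$ we have $\omega(\G)\ge k^{1-\lambda\theta-\epsilon}$ with probability at least $9/10$. The Yes condition then follows from~\eqref{eq:xor}.

\textit{No case.}
Since $1\le P\le2^t$, Theorem~\ref{thm:linear} supplies a family $\Fam$. We have $t-\log P\ge\delta\log k$, so its members have density at most
\[
2^t\eta^{\,\delta\log k}\ \le\ 2k^{\theta+\delta}\cdot k^{-(\theta+\delta+2)}\ \le\ 1/k .
\]
By Lemma~\ref{lem:sample}, with probability at least $9/10$ no member contains more than
\[
55\,t^3P^2n\log n+5=O\bigl(k^{2\theta+\epsilon/2}\log^4k\bigr)
\]
labels, where we used $n\le k^{\epsilon/2}$. For large $n$ this is at most $k^{2\theta+\epsilon}$.

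On this event, every vector-linear code of block length at most $k^\theta$, over every field, has at most $k^{2\theta+\epsilon}$ active sessions. Each has rate at most $1$, which gives the No condition.

\textit{Conclusion.}
Suppose a randomized polynomial-time algorithm distinguishes the two cases. By repetition we may assume that its error probability is at most $1/10$. Run on $\G$, it decides which case holds for $H$ with error probability at most $1/5$. Since $\lambda$ is admissible, $\NP\subseteq\BPP$. $\hfill\blacksquare$

\subsection{Proof of Theorem~\ref{thm:hardall}}\label{app:hardall}

We use the admissible value $\lambda=2$ and the constant $\eta=2^{-4/\epsilon}$. Let $H$ have either $\alpha(H)\ge n/4$ or $\alpha(H)\le\eta n$. For a large $k$, specified below, put $t=\lceil(\epsilon/4)\log k\rceil$. Draw $k$ independent uniform labels and form the labelled network $\G$.

\textit{Yes case.}
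If $I$ is independent and $|I|\ge n/4$, then $I^t$ has density at least $k^{-\epsilon/2}/4$. By Lemma~\ref{lem:sample}, $\omega(\G)\ge k^{1-\epsilon}$ with probability at least $9/10$. The scalar code behind~\eqref{eq:xor} gives the Yes condition.

\textit{No case.}
The labels of a set of sessions without conflicts lie in a product of $t$ independent sets of $H$. There are at most $2^{nt}$ such products, each of density at most $\eta^t\le1/k$. By Lemma~\ref{lem:sample}, $\omega(\G)\le nt+5$ with probability at least $9/10$.

On this event, Theorem~\ref{thm:general} shows that any code gives rate at least $1/P$ to at most $(nt+5)^{\log P+3}$ sessions. The No condition therefore holds provided that
\begin{equation}\label{eq:need}
(\log P+3)\log(nt+5)\ \le\ \epsilon\log k .
\end{equation}

\textit{Choice of $k$.}
In each setting we may assume that the input is large.

(a) Take $k=n^C$ with $C=\lceil2(\log P+3)/\epsilon\rceil$. Then $nt+5\le n^2$, and~\eqref{eq:need} holds. A polynomial-time distinguisher would give $\NP\subseteq\BPP$.

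(b) Take $\log k=\lceil(\log n)^{2/\gamma}\rceil$. Again $nt+5\le n^2$, and $\log n\le(\log k)^{\gamma/2}$. The left side of~\eqref{eq:need} is at most
\[
2\bigl((\log k)^{1-\gamma}+3\bigr)(\log k)^{\gamma/2}=o(\log k).
\]
The network has size quasi-polynomial in $n$. A polynomial-time distinguisher would give a randomized quasi-polynomial algorithm for SAT.

(c) Start from a 3-SAT formula on $N$ variables. The NP-hardness reduction produces $H$ with $n\le N^C$, where $C$ depends only on $\epsilon$. Take $\log k=\lceil\sqrt N\rceil$. Then
\[
nt+5\le N^{C+1}\le(\log k)^{2C+2}.
\]
With $c=\epsilon/(4C+4)$, the left side of~\eqref{eq:need} is at most $(\epsilon/2)\log k+O(\log\log k)$. A polynomial-time distinguisher would solve 3-SAT in randomized time $2^{O(\sqrt N)}$. $\hfill\blacksquare$

\subsection{Proof of Proposition~\ref{prop:corr}}\label{app:corr}

Let $\G'$ be obtained from $\G$ by making $t_i$ the tail of the source links of $s_i$, for every $i$. A fractional cycle packing gives non-negative weights to the directed cycles of $\G'$, with total weight at most $1$ through each link. Let $\rcp$ be the largest total weight. By~\cite[Thm.~5]{sad}, which builds on~\cite{even},
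\[
\rcp\ \le\ \Rco(\G)\ \le\ O(\log^2k)\cdot\rcp ,
\]
and an optimal packing can be computed in polynomial time. If $\rcp=0$ there is nothing to prove. Otherwise $\rcp\ge1$.

Sample $r=\lfloor p\,\rcp/6\rfloor$ cycles independently, with probabilities proportional to their weights. Since $p\ge6$, we have $r\ge p\,\rcp/12$. A given link lies on each sample with probability at most $1/\rcp$. It lies on $p$ or more samples with probability at most
\[
\binom rp\rcp^{-p}\ \le\ (e/6)^p\ <\ 2^{-p}\ \le\ \frac1{2m}.
\]
So with probability at least $1/2$ no link is used $p$ or more times. Repeat the sampling until this happens.

Assign an independent field element to each sampled cycle, and place it in a coordinate of its own on every link of that cycle. On a non-source link, the element is copied from the preceding link of the cycle. If the cycle uses a source link of $s_i$, then the preceding link enters $t_i$, so $t_i$ recovers the element. This is a valid relaxed-correlated code over any field.

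Since $\G$ is acyclic, every cycle contains a source link. The source links therefore have joint rank $r$, and the rate is $r/p\ge\rcp/12$. $\hfill\blacksquare$

\end{document}
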